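# An Exponential Separation between the Two Forms of Adaptive Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-ball momentum can be implemented with the learning rate inside the momentum buffer, which is the classic form, or outside of it, as in PyTorch and Adam. Li and Orabona (2020) observed that the two forms differ for adaptive learning rates and argued in favor of the classic one. We show that, in terms of stability, the comparison goes the other way. Consider an $M$-smooth function on $\mathbb R^d$, momentum $\mu$, and non-increasing coordinate-wise learning rates bounded by $\eta\le 2(1-\mu)/M$. Let $\kappa=\eta M/(1-\mu)^2$. With exact gradients, the outside form never exceeds its initial loss, and neither does the classic form if $\kappa\le1$. For $\kappa\ge16$ and $\mu\ge0.9$, the classic form multiplies the suboptimality by $\Theta(\kappa)^d$ in the worst case, even on convex functions. For large $\kappa$ and $\mu$ close to 1, the same mechanism stalls noiseless AdaGrad with classic momentum for $\Omega(d/(1-\mu))$ iterations, and forever in infinite dimension. We also prove a high probability bound for the outside form that allows unbounded gradients and learning rates that depend on the current gradient.

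## 1 Introduction

Most optimizers used to train deep networks combine momentum with a separate learning rate for each coordinate. The two can be combined in either order: we can average the rescaled gradients, or rescale the averaged gradient. With a constant learning rate the order is irrelevant. With adaptive learning rates it gives two different algorithms.

Li and Orabona (2020) raised this point in their high probability analysis of non-increasing learning rates. They preferred the classic form, in which each gradient keeps the learning rate it had when it was received. Their reason is statistical. In the other form, old noise is multiplied by a learning rate that depends on it, and this obstructs the martingale argument. This leaves open whether the difference lies in the algorithms or only in the proofs: *is there a range of non-increasing learning rates in which one form works and the other fails?*

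We show that there is, and that the form that fails is the classic one. The failure needs neither noise nor nonconvexity. In the classic form, *decreasing* a learning rate adds energy to the system, and this energy can be passed from one coordinate to the next.

**Contributions.** Theorem 1 determines how much each form can amplify the suboptimality. For the classic form, it locates the stability threshold at learning rates of order $(1-\mu)^2/M$, and gives upper and lower bounds of the form $\Theta(\kappa)^d$ above it. Theorem 2 shows that no adversarial schedule is needed: AdaGrad and Delayed AdaGrad with classic momentum have no dimension-free rate, even on noiseless convex problems. Theorem 3 controls the statistical dependence in the outside form with high probability, for learning rates up to $(1-\mu)/M$.

## 2 Related Work

**The two forms of momentum.** Goyal et al. (2017) noted that the two implementations disagree when the learning rate changes. Shen et al. (2023) and Ziyin et al. (2020), like Li and Orabona (2020), argue for rescaling before averaging. Everett and Qiu (2026) compare the two orders empirically and find similar performance. We are not aware of an earlier lower bound that separates them under non-increasing learning rates.

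**Stability of heavy-ball methods.** With constant parameters, heavy ball can cycle on strongly convex functions (Goujaud et al., 2025). On ill-conditioned classes, convergence from every initial state requires $\eta M=O(1-\mu)$ (Liu et al., 2026). Our counterexamples use learning rates that can be smaller by a factor of order $1-\mu$, where every constant schedule is safe. The closest positive result is by Barakat and Bianchi (2020). They use the energy function behind our Theorem 1(i) to prove dimension-free deterministic rates for the outside form. Their stochastic bound is in expectation and has a noise floor.

**Adaptive methods with noise.** High probability bounds for AdaGrad-type step sizes without delay appear in Kavis et al. (2022) and Attia and Koren (2023). Défossez et al. (2022) analyze AdaGrad with outside momentum, in expectation and with bounded gradients. Hong and Lin (2024) analyze AdaGrad with classic momentum in high probability, without bounded gradients or knowledge of $M$. Their bound depends polynomially on $d$ even without noise. Theorem 2 shows that some dependence on $d$ is unavoidable there.

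## 3 Problem Set-Up

**Notation.** Vectors are bold, and operations between them are element-wise. The norm $\|\cdot\|$ is Euclidean, $\|\boldsymbol z\|_{\boldsymbol\gamma}^2=\sum_j\gamma_jz_j^2$, and $r_+=\max(r,0)$. The symbols $\lesssim$ and $O(\cdot)$ hide only universal constants. We write $\mathbb E_t$ for the expectation given $\xi_1,\dots,\xi_{t-1}$.

**Assumptions.** We minimize $f:\mathbb R^d\to\mathbb R$ using stochastic gradients $\boldsymbol g_t=g(\boldsymbol x_t,\xi_t)$. Let $\nabla_t=\nabla f(\boldsymbol x_t)$ and $\boldsymbol\epsilon_t=\boldsymbol g_t-\nabla_t$.

- **(A)** $\nabla f$ is $M$-Lipschitz and $f^\star=\inf f>-\infty$.
- **(B)** $\mathbb E_t[\boldsymbol\epsilon_t]=0$ and $\mathbb E_t[\exp(\|\boldsymbol\epsilon_t\|^2/\sigma^2)]\le e$. The case $\sigma=0$ means exact gradients.

We set $\Delta=f(\boldsymbol x_1)-f^\star$. Assumption (A) has the standard consequences
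$$
|f(\boldsymbol y)-f(\boldsymbol x)-\langle\nabla f(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle|\le\tfrac M2\|\boldsymbol y-\boldsymbol x\|^2,\qquad \|\nabla f(\boldsymbol x)\|^2\le2M(f(\boldsymbol x)-f^\star). \tag{1}
$$

## 4 A General Analysis of the Two Forms of Momentum

Fix $\mu\in(0,1)$. Both algorithms start from $\boldsymbol v_0=\boldsymbol m_0=0$ and update $\boldsymbol x_{t+1}=\boldsymbol x_t-\boldsymbol v_t$, where
$$
\textbf{(In)}\quad \boldsymbol v_t=\mu\boldsymbol v_{t-1}+\boldsymbol\eta_t\boldsymbol g_t,
\qquad\qquad
\textbf{(Out)}\quad \boldsymbol m_t=\mu\boldsymbol m_{t-1}+\boldsymbol g_t,\quad \boldsymbol v_t=\boldsymbol\eta_t\boldsymbol m_t .
$$
The update (In) is the classic form.

**Assumptions on learning rates.** We require monotonicity, but no delay.

- **(C)** $\eta\ge\eta_{1,j}\ge\eta_{2,j}\ge\dots>0$ for every $j$, where $\eta$ is a constant, and $\boldsymbol\eta_t$ is a function of $\xi_1,\dots,\xi_t$.

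Throughout the paper,
$$
a=1-\mu,\qquad \kappa=\frac{\eta M}{(1-\mu)^2}.
$$

**Mass and energy.** Think of coordinate $j$ as a particle of mass $1/\eta_{t,j}$. The following standard inequality says that, for fixed masses and $\eta M\le 2a$, a step does not increase the total energy. All proofs are in the Appendix.

**Lemma 1.** *Assume (A). Let $\boldsymbol\gamma\in(0,\eta]^d$ and $\boldsymbol w=\mu\bar{\boldsymbol w}+\boldsymbol\gamma\nabla f(\boldsymbol x)$. Then*
$$
f(\boldsymbol x-\boldsymbol w)+\frac\mu2\|\boldsymbol w\|^2_{1/\boldsymbol\gamma}+\Big(a-\frac{\eta M}2\Big)\|\boldsymbol w\|^2_{1/\boldsymbol\gamma}\le f(\boldsymbol x)+\frac\mu2\|\bar{\boldsymbol w}\|^2_{1/\boldsymbol\gamma}.
$$

The two forms differ when a mass increases. The update (Out) preserves mass times velocity, so the kinetic energy falls. The update (In) preserves the velocity, so the kinetic energy rises.

**Main result.** Fix $\mu,\eta,M$ and use exact gradients. Define the *amplification* of each form, $\mathcal A_{\rm in}(d)$ and $\mathcal A_{\rm out}(d)$, as
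$$
\sup\ \frac{f(\boldsymbol x_t)-f^\star}{f(\boldsymbol x_1)-f^\star}.
$$
The supremum is over all $f$ on $\mathbb R^d$ satisfying (A), all $\boldsymbol x_1$ with $\Delta>0$, all schedules satisfying (C), and all $t\ge1$.

**Theorem 1.** *Let $\eta\le2(1-\mu)/M$. For every $d\ge1$:*

1. *(i) $\mathcal A_{\rm out}(d)=1$.*
2. *(ii) If $\kappa\le1$, then $\mathcal A_{\rm in}(d)=1$.*
3. *(iii) If $\kappa\ge1$, then $\mathcal A_{\rm in}(d)\le(30\kappa)^d$.*
4. *(iv) If $\kappa\ge16$ and $\mu\ge0.9$, then $\mathcal A_{\rm in}(d)\ge(\kappa/15)^d$. This holds already for a convex piecewise quadratic function and a schedule that lowers each learning rate once.*

Parts (i) and (ii) follow from known arguments, and the new content is in (iii) and (iv). For example, take $\mu=0.9$ and $\eta=0.2/M$. The classic form can multiply the suboptimality by $(4/3)^d$, while the outside form never increases it above $\Delta$.

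The lower bound adapts the Galilean cannon of elementary mechanics. A moving particle becomes very heavy and hits a light one, which leaves at a higher speed, becomes heavy in turn, and hits the next.

**Role of the coordinates.** If the coordinates are split into $k$ groups, each sharing one learning rate, the proof of (iii) gives $(30\kappa)^k$. Hence the exponent counts the distinct learning rates, and a scalar schedule costs at most $30\kappa$. The exponential effect is also invisible on quadratics.

**Proposition 1.** *Let $f$ be a convex quadratic satisfying (A), and assume (C) with $\eta\le(1-\mu)/M$. With exact gradients, (In) satisfies $f(\boldsymbol x_t)-f^\star\le(1+2\kappa)\Delta$ for all $t$.*

### 4.1 AdaGrad with the Learning Rate Inside

We now let the algorithm choose its own learning rates. AdaGrad (Duchi et al., 2011) and Delayed AdaGrad use, respectively,
$$
\eta_{t,j}=\frac{\alpha}{\sqrt{\beta+\sum_{i\le t}g_{i,j}^2}}
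\qquad\text{and}\qquad
\eta_{t,j}=\frac{\alpha}{\sqrt{\beta+\sum_{i<t}g_{i,j}^2}}, \tag{2}
$$
with $\alpha,\beta>0$. Both satisfy (C) with $\eta=\alpha/\sqrt\beta$.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $1-\mu\le c$, $\kappa\ge C$ and $d\ge3$, and fix either rule in (2). There is a convex $M$-smooth $f$ on $\mathbb R^d$, with a minimizer $\boldsymbol x^\star$, such that from $\boldsymbol x_1=0$*
$$
\Delta\le C\alpha\sqrt\beta/a,\qquad \|\boldsymbol x_1-\boldsymbol x^\star\|^2\le C\alpha^2/a^3,
$$
*and (In) with exact gradients satisfies*
$$
f(\boldsymbol x_t)-f^\star\ge c\Delta\quad\text{and}\quad\|\nabla f(\boldsymbol x_t)\|^2\ge c\beta a\qquad\text{for all }t\le cd/a .
$$
*No learning rate falls below $0.99\eta$ during these iterations. On $\ell_2$, the same holds for all $t$.*

The function is a Newton's cradle. Each coordinate accumulates squared gradients while it is being hit, so it is slightly heavier than the next one. The resulting gain in speed cancels the friction $1-\mu$, and a wave travels through the coordinates without decaying. We have not optimized the constants, so Theorem 2, unlike Theorem 1, is only a statement about $\mu$ close to 1.

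### 4.2 High Probability Bounds with the Learning Rate Outside

It remains to check that (Out) does not lose its advantage under noise.

**Theorem 3.** *Assume (A), (B), (C) and $\eta\le(1-\mu)/M$. Let $\delta\in(0,1)$, $K=\max(1,\kappa)$ and $\Lambda=\ln(8dT/\delta)$. With probability at least $1-\delta$, the iterates of (Out) satisfy*
$$
\sum_{t=1}^T\langle\boldsymbol\eta_t,\nabla f(\boldsymbol x_t)^2\rangle\lesssim Ka\Delta+\frac{K^2}{a}\Big(M\sum_{t=1}^T\|\boldsymbol\eta_t\boldsymbol\epsilon_t\|^2+d\eta\sigma^2\Lambda\Big).
$$

**Corollary 1.** *In the setting of Theorem 3, use either rule in (2). With probability at least $1-\delta$,*
$$
\frac1T\sum_{t=1}^T\|\nabla f(\boldsymbol x_t)\|^2\lesssim\frac{\Gamma^2+\Gamma\sqrt\beta}{T}+\Gamma\sigma\sqrt{\frac\Lambda T},
$$
*where*
$$
\Gamma=\frac{Ka\Delta}{\alpha}+\frac{K^2d}{a}\left(M\alpha\ln\Big(1+\frac{T\sigma^2\Lambda}\beta\Big)+\frac{\sigma^2\Lambda}{\sqrt\beta}\right).
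$$

**Adaptivity to noise.** When $\sigma=0$, the rate is $O(1/T)$ and the dimension disappears. On the functions of Theorem 2 with $C\le\kappa\le1/a$, the outside form has $\sum_t\|\nabla_t\|^2\lesssim\kappa^2\beta$ for every $d$. With the same parameters, the sum for the classic form grows at least linearly in $d$.

**Dependency on $\mu$.** Take $\alpha=a\alpha_0$ and $\sqrt\beta=\alpha_0M/a$ for a fixed $\alpha_0>0$. Then $K=1$ and $\Gamma$ is bounded uniformly in $\mu$, so the momentum affects only the $1/T$ term. In Hong and Lin (2024), the coefficient of $1/\sqrt T$ grows polynomially in $1/(1-\mu)$. Their result, however, allows more general noise and does not use $M$.

## 5 Conclusion and Future Work

Under non-increasing coordinate-wise learning rates, the classic form of momentum is stable in all dimensions only up to learning rates of order $(1-\mu)^2/M$. The outside form is stable up to order $(1-\mu)/M$, and its dependence on past noise does not prevent a high probability analysis.

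The exact threshold for the classic form remains open: for $\mu\ge0.9$ it lies between $\kappa=1$ and $\kappa=16$. We also do not know whether Theorem 2 holds at $\mu=0.9$, or whether the factor $K^2$ in Theorem 3 is necessary.

## A Appendix

### A.1 Details of Section 4

**Proof of Lemma 1.** Since $\nabla f(\boldsymbol x)=(\boldsymbol w-\mu\bar{\boldsymbol w})/\boldsymbol\gamma$, Young's inequality gives
$$
\langle\nabla f(\boldsymbol x),\boldsymbol w\rangle\ge\Big(a+\frac\mu2\Big)\|\boldsymbol w\|_{1/\boldsymbol\gamma}^2-\frac\mu2\|\bar{\boldsymbol w}\|_{1/\boldsymbol\gamma}^2. \tag{3}
$$
Combine this with (1) and $\|\boldsymbol w\|^2\le\eta\|\boldsymbol w\|^2_{1/\boldsymbol\gamma}$. ∎

**Proof of Theorem 1(i).** Apply Lemma 1 with $\boldsymbol\gamma=\boldsymbol\eta_t$ and $\bar{\boldsymbol w}=\boldsymbol\eta_t\boldsymbol m_{t-1}$. By (C), the quantity $f(\boldsymbol x_{t+1})+\frac\mu2\|\boldsymbol m_t\|^2_{\boldsymbol\eta_t}$ is non-increasing. It starts at $f(\boldsymbol x_1)$. ∎

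**Proof of Theorem 1(ii).** We follow the recursion in the proof of Lemma 2 of Li and Orabona (2020). Set $\boldsymbol x_0=\boldsymbol x_1$. By (1),
$$
f(\boldsymbol x_t)-f(\boldsymbol x_{t+1})\ge\langle\nabla_t,\boldsymbol v_t\rangle-\tfrac M2\|\boldsymbol v_t\|^2,\qquad
f(\boldsymbol x_{t-1})-f(\boldsymbol x_t)\le\langle\nabla_t,\boldsymbol v_{t-1}\rangle+\tfrac M2\|\boldsymbol v_{t-1}\|^2 .
$$
Subtract $\mu$ times the second inequality from the first and sum. With $S_T=f(\boldsymbol x_1)-f(\boldsymbol x_{T+1})$, we get
$$
S_T-\mu S_{T-1}\ge\sum_{t\le T}\|\nabla_t\|^2_{\boldsymbol\eta_t}-M\sum_{t\le T}\|\boldsymbol v_t\|^2\ge(1-\kappa)\sum_{t\le T}\|\nabla_t\|^2_{\boldsymbol\eta_t}. \tag{4}
$$
The last step uses $\sum_t\|\boldsymbol v_t\|^2\le a^{-2}\sum_t\|\boldsymbol\eta_t\nabla_t\|^2$, which is Young's convolution inequality. If $\kappa\le1$, induction from $S_0=0$ gives $S_T\ge0$. ∎

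**Proof of Theorem 1(iii).** We treat separately the decreases that occur above and below the level $\eta_c=a^2/(4M)$. Set $\boldsymbol\eta_0=\boldsymbol\eta_1$, $\tilde{\boldsymbol\eta}_t=\min(\boldsymbol\eta_t,\eta_c)$ and $\hat{\boldsymbol\eta}_t=\max(\boldsymbol\eta_t,\eta_c)$, so that $\boldsymbol\eta_t=\tilde{\boldsymbol\eta}_t\hat{\boldsymbol\eta}_t/\eta_c$. Define
$$
\boldsymbol\theta_t=\frac{\tilde{\boldsymbol\eta}_t}{\tilde{\boldsymbol\eta}_{t-1}},\qquad
\pi_t=\prod_j\frac{\hat\eta_{t-1,j}}{\hat\eta_{t,j}}\ge1,\qquad
s_t=\sum_j\Big(\sqrt{\tilde\eta_{t-1,j}}-\sqrt{\tilde\eta_{t,j}}\Big).
$$
For every $j$,
$$
\frac{\theta_{t,j}^2}{\eta_{t,j}}\le\frac{\pi_t}{\eta_{t-1,j}},\qquad (1-\theta_{t,j})\sqrt{\eta_{t-1,j}}\le2s_t\sqrt{\pi_t}. \tag{5}
$$
The first bound follows from $\theta_{t,j}^2\eta_{t-1,j}/\eta_{t,j}=\theta_{t,j}\hat\eta_{t-1,j}/\hat\eta_{t,j}$. For the second, we may assume $\theta_{t,j}<1$. Then $\hat\eta_{t,j}=\eta_c$, so $\eta_{t-1,j}\le\pi_t\tilde\eta_{t-1,j}$, and we use $1-\theta\le2(1-\sqrt\theta)$.

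Split $\boldsymbol v_t=\boldsymbol w_t+\boldsymbol u_t$, where $\boldsymbol w_0=\boldsymbol u_0=0$ and
$$
\boldsymbol w_t=\mu\boldsymbol\theta_t\boldsymbol w_{t-1}+\boldsymbol\eta_t\nabla_t,\qquad
\boldsymbol u_t=\mu\boldsymbol u_{t-1}+\mu(1-\boldsymbol\theta_t)\boldsymbol w_{t-1}.
$$
Let $E_t=f(\boldsymbol x_{t+1})-f^\star+\frac\mu2\|\boldsymbol w_t\|^2_{1/\boldsymbol\eta_t}$. Lemma 1 and (5) give
$$
f(\boldsymbol x_t-\boldsymbol w_t)-f^\star+\tfrac\mu2\|\boldsymbol w_t\|^2_{1/\boldsymbol\eta_t}\le\pi_tE_{t-1}.
$$
By (1), the function $\sqrt{f-f^\star+b}$ is $\sqrt{M/2}$-Lipschitz for every constant $b\ge0$. This fact and the second bound in (5) give
$$
\sqrt{E_t}\le\sqrt{\pi_tE_{t-1}}+\sqrt{M/2}\,\|\boldsymbol u_t\|,\qquad
\|\boldsymbol u_t\|\le\mu\|\boldsymbol u_{t-1}\|+2s_t\sqrt{2\pi_tE_{t-1}} .
$$
Hence $\Phi_t=\sqrt{E_t}+\frac\mu a\sqrt{M/2}\,\|\boldsymbol u_t\|$ satisfies
$$
\Phi_t\le\sqrt{\pi_tE_{t-1}}+\frac{\sqrt{M/2}}a\|\boldsymbol u_t\|\le\sqrt{\pi_t}\Big(1+\frac{s_t}{\sqrt{\eta_c}}\Big)\Phi_{t-1}.
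$$
Finally, $\Phi_0^2=\Delta$, $\prod_t\pi_t\le(\eta/\eta_c)^d=(4\kappa)^d$, and $\sum_ts_t\le d\sqrt{\eta_c}$. Thus $E_t\le(4e^2\kappa)^d\Delta\le(30\kappa)^d\Delta$. With $k$ groups, take the product in $\pi_t$ and the sum in $s_t$ over the groups. ∎

**Proof of Theorem 1(iv).** Let $\nu=\sqrt\mu$, $\ell=(1+\nu)\sqrt\kappa-1$ and $k=(1-\nu)^2/\eta$. The assumptions give $\ell\ge1.698\sqrt\kappa$. With $z_0=z_{d+1}=0$, define
$$
f(\boldsymbol z)=\frac k2\sum_{j=0}^d(\ell z_j-z_{j+1}-c_j)_+^2,
$$
where $c_0=-1$ and $c_1,\dots,c_d\ge0$ are chosen below. This function is convex and non-negative, with smoothness at most $k(1+\ell)^2=M$. We start from $\boldsymbol x_1=0$, where $f=k/2$.

Let $L$ be the largest integer such that $y=\nu^L\ge0.2$. Then $y\le0.211$. Since $1-\nu\ge\sqrt\nu\ln(1/\nu)$, we have $L(1-\nu)\ge0.974\ln(1/y)$. Set $\eta_{t,j}=\eta$ for $t\le jL$ and, for the moment, $\eta_{t,j}=0$ afterwards.

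Call *phase $j$* the iterations $(j-1)L+1,\dots,jL$. Inductively, let $c_j$ be $\ell$ times the value of coordinate $j$ at the end of phase $j$, computed with the terms $j,\dots,d$ removed from $f$. In that computation coordinate $j$ is non-decreasing and the later coordinates stay at zero. So the removed terms are inactive up to the end of phase $j$, and restoring them does not change the iterates.

Consider phase $j$. Let $r_n$ be the argument of term $j-1$ after $n$ iterations, and let $q_n$ be the $n$-th displacement of coordinate $j$, with $q_0=0$. Let $p$ be the displacement of coordinate $j-1$ in the last iteration of phase $j-1$. That coordinate now has zero learning rate, so
$$
q_{n+1}=\mu q_n+(1-\nu)^2(r_n)_+,\qquad r_n-r_{n-1}=\ell\mu^np-q_n .
$$
The solutions, which can be checked by substitution, are
$$
\begin{aligned}
&j=1\ (p=0,\ r_0=1):&& r_n=(1+n(1-\nu))\nu^n, && q_n=n(1-\nu)^2\nu^{n-1},\\
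&j\ge2\ (r_0=0):&& r_n=\ell p\,n\nu^{n+1}, && q_n=\ell p\,\nu^n\big(\nu^n-1+n(1-\nu)\big).
\end{aligned}
$$
For $j\ge2$, it follows that
$$
q_L\ge\ell p\;y\big(y-1+0.974\ln(1/y)\big)\ge0.153\,\ell p .
$$
Indeed, this function of $y$ is concave on $[0.2,0.211]$ and exceeds $0.153$ at both endpoints.

After phase $d$, coordinate $d$ travels a further $\mu/a$ times its last displacement. So the argument of term $d$ converges to at least
$$
\frac{\ell\mu}{a}\,L(1-\nu)^2\nu^{L-1}(0.153\ell)^{d-1}
=\ell\,\frac{\nu}{1+\nu}\,L(1-\nu)\,y\,(0.153\ell)^{d-1}\ge(0.1526\,\ell)^d,
$$
where we used $\nu/(1+\nu)\ge0.4868$ and $L(1-\nu)y\ge0.974\cdot0.2\ln5\ge0.3135$.

Since $(0.1526\cdot1.698)^2>1/15$, some finite $t$ has $f(\boldsymbol x_t)>(\kappa/15)^df(\boldsymbol x_1)$. By continuity, this remains true when the zero learning rates are replaced by a small positive constant. As $f^\star\ge0$ and $\kappa>15$, we conclude that $f(\boldsymbol x_t)-f^\star\ge(\kappa/15)^d\Delta$. Also $\Delta>0$, because $\nabla_1\ne0$. ∎

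**Remark.** With exact gradients and $\eta M\le a/6$, Lemma 2 of Li and Orabona (2020), as printed, gives $\sum_t\|\nabla_t\|^2_{\boldsymbol\eta_t}\le4\Delta$. By (4), this would imply $\mathcal A_{\rm in}(d)\le1+4\kappa/a$ for all $d$, contradicting (iv) when $a\le1/96$. Their proof derives an additional factor $(1-\mu)^{-2}$ on the last term of the lemma and omits it in the final step. We do not use that lemma.

**Proof of Proposition 1.** Write $f(\boldsymbol x)=f^\star+\frac12\|H^{1/2}(\boldsymbol x-\boldsymbol x^\star)\|^2$. Let $\boldsymbol r_t=H^{1/2}(\boldsymbol x_t-\boldsymbol x^\star)$, $\boldsymbol s_t=H^{1/2}\boldsymbol v_t$ and $\phi_t(\boldsymbol r)=\frac12\|H^{1/2}\boldsymbol r\|^2_{\boldsymbol\eta_t}$. Then
$$
\boldsymbol s_t=\mu\boldsymbol s_{t-1}+\nabla\phi_t(\boldsymbol r_t),\qquad\boldsymbol r_{t+1}=\boldsymbol r_t-\boldsymbol s_t .
$$
The functions $\phi_t$ are non-negative, $\eta M$-smooth and non-increasing in $t$. Summing Lemma 1 for $\phi_t$ with unit learning rates gives $\frac a2\sum_t\|\boldsymbol s_t\|^2\le\phi_1(\boldsymbol r_1)\le\eta M\Delta$.

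For a quadratic, the first inequality in (4) holds with $\|\boldsymbol s_t\|^2$ in place of $M\|\boldsymbol v_t\|^2$. Thus $S_T\ge\mu S_{T-1}-2a\kappa\Delta$, which implies $S_T\ge-2\kappa\Delta$. ∎

### A.2 Details of Section 4.1

We use the Poincaré–Miranda theorem: two continuous functions $F_1,F_2$ on a rectangle have a common zero if each $F_i$ is negative where the $i$-th variable is smallest and positive where it is largest.

**Rescaling.** Let $N$ be a positive integer, $h=1/N$, $\rho=aN$ and $\lambda>0$. Put $V=2\alpha\sqrt{\lambda/h}$ and $F=\sqrt{\beta\lambda h}$, and consider
$$
f(\boldsymbol x)=\frac{FV}{h}\,\varphi\Big(\frac{h\boldsymbol x}V\Big). \tag{6}
$$
Let $\boldsymbol y_n=h\boldsymbol x_{n+1}/V$, and call $nh$ the *time*. We have $\nabla f=F\nabla\varphi$ and $\eta F=hV/2$. So, under (In), a coordinate subject to the force $G_n=-\partial_j\varphi(\boldsymbol y_n)$ has speed $u_n$, position $y_n$ and accumulator $I_n$ given by
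$$
u_{n+1}=(1-\rho h)u_n+\frac{hG_n}{2\sqrt{1+\lambda I_n}},\qquad y_{n+1}=y_n+hu_{n+1},\qquad I_{n+1}=I_n+hG_n^2. \tag{7}
$$
This is Delayed AdaGrad. For AdaGrad, $I_{n+1}$ replaces $I_n$ under the square root.

In the systems of one or two coordinates below, the forces are Lipschitz, so all variables are uniformly bounded on bounded time intervals. Both versions of (7) are then the Euler scheme of
$$
u'=-\rho u+\frac{G}{2\sqrt{1+\lambda I}},\qquad y'=u,\qquad I'=G^2,
$$
up to an error $O(h^2)$ per step. The vector field is locally Lipschitz in the state and in $(\lambda,\rho)\in[0,1]^2$. By Gronwall's inequality, on a fixed time interval, the iterates are within $O(h)$ of the solution. In turn, the solution is within $O(\lambda+\rho)$ of the *ideal* solution, which has $\lambda=\rho=0$.

**One collision.** Consider two coordinates with potential $\frac12R_+^2$, where $R$ is the first position minus the second, minus a constant. Denote their speeds by $p$ and $q$, and their accumulators by $B+I$ and $I$. Start from $(p,q,R,I)=(1,0,0,0)$. The ideal solution is
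$$
(p,q,R)=\Big(\frac{1+\cos s}2,\frac{1-\cos s}2,\sin s\Big)\ \text{ for }s\le\pi,\qquad (p,q,R)=(0,1,\pi-s)\ \text{ for }s\ge\pi,
$$
and it has $I(4)=\pi/2$. The next lemma finds a collision that exactly reproduces its initial state in the second coordinate.

**Lemma 2.** *If $\rho$ is below a universal constant and $h\le\rho^2$, there are $\lambda\in[\rho,40\rho]$ and $B\in[1,2]$ such that*
$$
q_{4N}=1,\qquad I_{4N}=B,\qquad p_{4N}>0 .
$$

*Proof.* All estimates are uniform over $(\lambda,B)\in[\rho,40\rho]\times[1,2]$. In the differential equation, let $\theta_1=(1+\lambda(B+I))^{-1/2}$, $\theta_2=(1+\lambda I)^{-1/2}$ and $\theta=(\theta_1+\theta_2)/2$. Then $R'=p-q$, $R''=-\rho R'-\theta R_+$, and
$$
(p+q)'=-\rho(p+q)+\tfrac12(\theta_2-\theta_1)R_+,\qquad
\big((R')^2+\theta R_+^2\big)'=-2\rho(R')^2+\theta'R_+^2 .
$$
Moreover, $\theta_2-\theta_1=\lambda B/2+O(\rho^2)$ and $\theta'=-\lambda R_+^2/2+O(\rho^2)$.

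Up to $O(\rho)$, the integrals over $[0,4]$ of $p+q$, $R_+$, $(R')^2$ and $R_+^4$ equal their ideal values, which are $4$, $2$, $4-\pi/2$ and $3\pi/8$. For small $\rho$, we also have $R(4)<0$ and $R'(4)<0$. Integrating, taking a square root in the second identity, and using $h\le\rho^2$, we obtain
$$
\begin{aligned}
q_{4N}+p_{4N}&=1+\tfrac B2\lambda-4\rho+O(\rho^2),\\
q_{4N}-p_{4N}&=1-\tfrac{3\pi}{32}\lambda-\big(4-\tfrac\pi2\big)\rho+O(\rho^2).
\end{aligned}\tag{8}
$$
Therefore
$$
q_{4N}-1=\Big(\frac B4-\frac{3\pi}{64}\Big)\lambda-\Big(4-\frac\pi4\Big)\rho+O(\rho^2).
$$
The coefficient of $\lambda$ lies in $[0.1,0.36]$, and $3.2<4-\pi/4<3.3$. So $q_{4N}-1$ is negative at $\lambda=\rho$ and positive at $\lambda=40\rho$. Likewise, $B-I_{4N}=B-\pi/2+O(\rho)$ is negative at $B=1$ and positive at $B=2$.

The Poincaré–Miranda theorem gives a common zero. At this zero, the second line of (8) shows that $p_{4N}>0$. ∎

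**Proof of Theorem 2.** Fix a universal $\rho_0\le10^{-4}$ for which Lemma 2 applies and all the $O(\rho)$ deviations from ideal solutions below are at most $0.01$. Assume $a\le\rho_0^3/8$ and set $N=\lfloor\rho_0/a\rfloor$. Then $\rho\in[\rho_0/2,\rho_0]$ and $h\le2a/\rho_0\le\rho^2$. Take $\lambda$ and $B$ from Lemma 2.

*Starting the wave.* Fix $s_0\in\{24,26\}$. For $(U,B')\in[\frac12,\frac32]\times[\frac12,\frac52]$, let $w=B'/(\pi U^2)\le3.2$ and $b=U/w$. Consider one coordinate, at rest at the origin, with potential $w^2(b-y)_+^2$.

Its ideal motion is $b(1-\cos ws)$ until time $\pi/(2w)\le22.3$. From then on it has speed $U$ and accumulator $\pi w^3b^2=B'$. So its actual speed and accumulator at time $s_0$ are within $0.01$ of $(U,B')$. By the Poincaré–Miranda theorem, we can choose $(U,B')$ to make them exactly $(1,B)$. The position $c_1$ at time $s_0$ then satisfies $c_1\ge b+0.8$.

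*The chain.* Let $J=\lfloor(d-1)/2\rfloor$. For $j\ge2$, let $c_j=h\sum_{n=1}^{4N}q_n>0$, the distance covered by the second coordinate in Lemma 2. Define
$$
\varphi_{s_0}(y_1,\dots,y_J)=w^2(b-y_1)_+^2+\frac12\sum_{j=1}^{J-1}(y_j-y_{j+1}-c_j)_+^2 .
$$
Let *round $j$* be the time interval $[s_0+4(j-1),s_0+4j]$. We claim that in round $j\le J-1$ only the $j$-th term of the sum can be active, and coordinates $j$ and $j+1$ perform the collision of Lemma 2. By that lemma, each such round supplies the initial condition of the next. So it suffices to check that, along the claimed trajectory, all the other terms are inactive.

- Before round $j$, coordinate $j$ is non-decreasing and at most $c_j$, while coordinate $j+1$ is zero. So term $j$ is inactive.
- At the end of round $j$, the argument of term $j$ is at most $\pi-4+0.01<-0.8$. During round $j+1$, coordinate $j$ has speed at most $0.01$ and coordinate $j+1$ has speed at least $-0.01$. So the argument increases by at most $0.08$.
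- At $n$ steps after round $j+1$, these two speeds are $p_{4N}\mu^{4N+n}$ and $p_{4N}\mu^n$. Since $p_{4N}>0$, the argument decreases.
- Coordinate 1 moves back by at most $0.04$ in round 1 and moves forward afterwards. So it stays above $b$.

This proves the claim. In particular, between times $0.5$ and $2.5$ of each round, the active term has argument at least $0.4$.

*The function.* Let $\varphi$ be the sum of $\varphi_{24}$, $\varphi_{26}$ and $10^{-4}(1-z)_+^2$, on disjoint sets of coordinates. This uses $2J+1\le d$ coordinates.

The ideal motion of $z$ is $1-\cos(s/100)$ until it reaches 1. Hence the actual $z$ is at most $1/2$ up to time 25, and it has permanently passed 1 by time 200. From time $24.5$ to time $4J+20$, the offset between the two chains ensures that one of them has an active term with argument at least $0.4$. Thus $\varphi(\boldsymbol y_n)$ and $\|\nabla\varphi(\boldsymbol y_n)\|$ exceed a universal positive constant for all $n\le(4J+20)N$. This horizon is at least $\rho_0d/a$.

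The function $\varphi$ is convex and 25-smooth, and $\varphi(0)\le5$. It vanishes at a point of norm $O(1)$: set $z=1$, the first coordinate of each chain to its value of $b$, and the rest to zero. All accumulators stay at most 4, so all learning rates stay above $\eta/\sqrt{1+160\rho_0}\ge0.99\eta$.

It remains to undo the scaling (6). The smoothness of $f$ is at most $25h^2/(2\eta)\le50a^2/(\eta\rho_0^2)$, which is at most $M$ when $\kappa\ge50/\rho_0^2$. The stated bounds follow from
$$
F^2=\Theta(\beta a),\qquad FV/h=\Theta(\alpha\sqrt\beta/a),\qquad (V/h)^2=\Theta(\alpha^2/a^3).
$$
For $\ell_2$, take $J=\infty$. The function remains convex and 25-smooth, and only finitely many terms are active at any point. ∎

### A.3 Details of Section 4.2

Split $\boldsymbol m_t=\boldsymbol p_t+\boldsymbol n_t$, where $\boldsymbol p_t=\mu\boldsymbol p_{t-1}+\nabla_t$, $\boldsymbol n_t=\mu\boldsymbol n_{t-1}+\boldsymbol\epsilon_t$ and $\boldsymbol p_0=\boldsymbol n_0=0$. With sums over $1\le t\le T$ and the convention $\boldsymbol\eta_{T+1}=0$, define
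$$
Q=\sum\|\nabla_t\|^2_{\boldsymbol\eta_t},\qquad P=\sum\|\boldsymbol p_t\|^2_{\boldsymbol\eta_t},\qquad W=\sum\|\boldsymbol v_t\|^2,\qquad Y=\sum\|\boldsymbol\eta_t\boldsymbol\epsilon_t\|^2,
$$
$$
U=\sum\|\boldsymbol\eta_t\boldsymbol n_t\|^2,\qquad R=\sum\|\boldsymbol n_t\|^2_{\boldsymbol\eta_t-\boldsymbol\eta_{t+1}},\qquad X=-\sum\langle\boldsymbol\eta_t\nabla_t,\boldsymbol\epsilon_t\rangle .
$$
We first prove a bound that holds for every realization of the noise.

**Lemma 3.** *Assume (A), (C) and $\eta M\le a$. For a universal constant $C_0$,*
$$
Q\le C_0\big(Ka\Delta+KX_++K^2(R+MU)\big).
$$

*Proof.* Note that $W\le\frac32\eta P+3U$, and let $Z=-\sum\langle\boldsymbol\eta_t\nabla_t,\boldsymbol n_t\rangle$.

*Step 1: bounding $P$.* Inequality (3), with $\boldsymbol\gamma=\boldsymbol\eta_t$ and $\bar{\boldsymbol w}=\boldsymbol\eta_t\boldsymbol p_{t-1}$, together with (C), gives $\sum\langle\boldsymbol\eta_t\nabla_t,\boldsymbol p_t\rangle\ge aP$. Summing (1) along the iterates then gives $aP\le\Delta+Z+\frac M2W$. Hence
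$$
aP\le4\Delta+4Z+6MU. \tag{9}
$$

*Step 2: from $P$ to $Q$.* Equip sequences with the norm $(\sum\|\boldsymbol z_t\|^2_{\boldsymbol\eta_t})^{1/2}$. By (C), the delay operator $(D\boldsymbol z)_t=\boldsymbol z_{t-1}$, with $\boldsymbol z_0=0$, has norm at most 1.

Let $b=a\sqrt K$, so that $a\le b\le1$ and $\eta M\le b^2$. The operator $A=(1-(1-b)D)^{-1}$ has norm at most $1/b$. From $1=bA+(1-b)A(1-D)$ and $\nabla=(1-\mu D)\boldsymbol p$, we obtain
$$
\nabla=b\big(1-(b-a)AD\big)\boldsymbol p+(1-b)A(1-D)\nabla .
$$
The first term has norm at most $2b\sqrt P$. The sequence $(1-D)\nabla$ has first entry $\nabla_1$, whose image under $A$ has squared norm at most $\eta\|\nabla_1\|^2/b\le2b\Delta$. Its other entries have Euclidean norm at most $M\|\boldsymbol v_{t-1}\|$, so their image has squared norm at most $\eta M^2W/b^2\le MW$. Therefore
$$
Q\le12b^2P+6b\Delta+3MW\lesssim Ka^2P+Ka\Delta+MU. \tag{10}
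$$

*Step 3: bounding $Z$.* Use $a\boldsymbol n_t=\boldsymbol\epsilon_t-\mu(\boldsymbol n_t-\boldsymbol n_{t-1})$ and sum by parts:
$$
aZ=X+\mu\sum\langle(\boldsymbol\eta_t-\boldsymbol\eta_{t+1})\nabla_t,\boldsymbol n_t\rangle+\mu\sum\langle\nabla_t-\nabla_{t+1},\boldsymbol\eta_{t+1}\boldsymbol n_t\rangle
\le X+\sqrt{QR}+M\sqrt{WU}.
$$
Since $\eta M=\kappa a^2$,
$$
M\sqrt{WU}\le\sqrt{\tfrac32\,a^2P\cdot\kappa MU}+\sqrt3\,MU\le\tfrac18a^2P+O(K)\,MU .
$$
Substituting in (9) gives $a^2P\lesssim a\Delta+X_++\sqrt{QR}+KMU$. Insert this in (10), and absorb $K\sqrt{QR}$ by Young's inequality. ∎

We need two more tools. First, (B) implies $\mathbb E_t[\exp(b\,\epsilon_{t,j})]\le\exp(\frac34b^2\sigma^2)$ for every real $b$ (Li and Orabona, 2020, proof of Lemma 1). Fix $\theta>0$, a coordinate $j$, and a real sequence with $b_t$ determined by $\xi_1,\dots,\xi_{t-1}$. Ville's inequality for the exponential supermartingale gives, with probability at least $1-e^{-\Lambda}$,
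$$
\sum_{t\le k}b_t\epsilon_{t,j}\le\theta\sum_{t\le k}b_t^2+\frac{\sigma^2\Lambda}\theta\qquad\text{for all }k. \tag{11}
$$

Second, suppose that $\gamma_1\ge\gamma_2\ge\dots\ge0$ and that all the partial sums of $(z_t)$ are at most $S$. Summation by parts gives
$$
\sum_t\gamma_tz_t\le\gamma_1S. \tag{12}
$$
This holds pathwise, so the weights may depend on the noise in any way. A similar use of monotone random weights appears in Ivgi et al. (2023).

**Proof of Theorem 3.** If $\sigma=0$, the claim is Lemma 3. Otherwise, we bound $X$, $R$ and $U$.

Apply (11) with $b_t=-\nabla_{t,j}$ and $\theta=1/(2C_0K)$. Then apply (12) with $\gamma_t=\eta_{t,j}$ and $z_t=b_t\epsilon_{t,j}-\theta b_t^2$. Summing over $j$,
$$
X_+\le\frac{Q}{2C_0K}+2C_0Kd\eta\sigma^2\Lambda .
$$

Next, for each $t$ and $j$, apply (11) with $b_i=\pm\mu^{t-i}\mathbf 1\{i\le t\}$ and $\theta=\sigma\sqrt{a\Lambda}$. This gives $n_{t,j}^2\le4\sigma^2\Lambda/a$, and so
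$$
R\le4d\eta\sigma^2\Lambda/a .
$$

Finally, summing $n_{t,j}^2\le\mu n_{t-1,j}^2+2\mu n_{t-1,j}\epsilon_{t,j}+\epsilon_{t,j}^2$ gives
$$
a\sum_{t\le k}n_{t,j}^2\le\sum_{t\le k}\big(\epsilon_{t,j}^2+2\mu n_{t-1,j}\epsilon_{t,j}\big).
$$
By (11) with $b_t=2\mu n_{t-1,j}$ and $\theta=a/8$, all the partial sums of $n_{t,j}^2-2\epsilon_{t,j}^2/a$ are at most $16\sigma^2\Lambda/a^2$. By (12) with $\gamma_t=\eta_{t,j}^2$,
$$
U\le 2Y/a+16d\eta^2\sigma^2\Lambda/a^2 .
$$

Insert the three bounds in Lemma 3 and use $\eta M\le a$. The failure probability is at most $(2d+2dT)e^{-\Lambda}\le\delta/2$. ∎

**Proof of Corollary 1.** By Markov's inequality, $\max_{t\le T}\|\boldsymbol\epsilon_t\|^2\le\sigma^2\Lambda$, except with probability $eTe^{-\Lambda}$. By (11) with $b_t=-2\nabla_{t,j}$ and $\theta=1/4$,
$$
\sum_{i\le t}g_{i,j}^2\ge\sum_{i\le t}\epsilon_{i,j}^2-4\sigma^2\Lambda\qquad\text{for all }t,j,
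$$
except with probability $de^{-\Lambda}$. These probabilities add up to at most $\delta/2$. So, with probability at least $1-\delta$, both events hold together with the event in the previous proof.

For either rule in (2), we then have
$$
\frac{\alpha^2}{\eta_{t,j}^2}\ge\beta+\Big(\sum_{i\le t}\epsilon_{i,j}^2-5\sigma^2\Lambda\Big)_+ .
$$
Comparing the sum in each coordinate with an integral,
$$
Y\le d\alpha^2\int_0^{T\sigma^2\Lambda}\frac{\mathrm ds}{\beta+(s-5\sigma^2\Lambda)_+}\le5d\eta^2\sigma^2\Lambda+d\alpha^2\ln\Big(1+\frac{T\sigma^2\Lambda}\beta\Big).
$$
Theorem 3 and $\eta M\le1$ now give $Q\lesssim\alpha\Gamma$.

Let $G=\sum_{t\le T}\|\nabla_t\|^2$. Every learning rate up to iteration $T$ is at least $\alpha/\sqrt{\beta+2G+2T\sigma^2\Lambda}$. Hence $G\lesssim\Gamma\sqrt{\beta+G+T\sigma^2\Lambda}$, which implies $G\lesssim\Gamma^2+\Gamma\sqrt\beta+\Gamma\sigma\sqrt{T\Lambda}$. Dividing by $T$ completes the proof. ∎
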